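# Continuous Entropic Optimal Transport at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized optimal transport (OT) between continuous measures can be estimated to accuracy $\delta$ from about $\delta^{-2}$ samples. For a general cost, however, the standard estimator evaluates the cost on all $\delta^{-4}$ pairs of samples. We show that this squaring is unnecessary. Our method evaluates the cost on a sparse random set of pairs, adds exponential noise, and solves one maximum-weight matching problem. If the optimal plan has density at most $K$, then $\tilde O(K^2\delta^{-2})$ evaluations give the value to accuracy $\delta$, together with samples from a $\delta$-optimal plan with exact marginals. The bound holds for every bounded measurable cost and has no further dependence on the dimension or the regularization. With no assumption on the plan, the method is as accurate, up to $\delta$, as an exact solution of the Safe KL relaxation with parameter $1/K$. Neither exponent in the bound can be lowered.

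## 1. Introduction

Given probability measures $\mu,\nu$, a measurable cost $c$ with values in $[0,1]$, and $\varepsilon\ge0$, the entropic OT problem is

$$
W_\varepsilon:=\inf_{\pi\in\Pi(\mu,\nu)}J_\varepsilon(\pi),\qquad J_\varepsilon(\pi):=\int c\,d\pi+\varepsilon D_{KL}(\pi,\mu\otimes\nu). \tag{1}
$$

We consider the continuous setting with a general cost: one can sample from $\mu$ and $\nu$ and evaluate $c$, and nothing else is known. The semi-dual of (1) is a demanding LogSumExp problem. Its variable is a function, and it contains a separate log-partition functional for every source point.

Gladin et al. (2026) approach this problem by replacing $D_{KL}$ with the *Safe KL divergence* $D_\rho$, generated by

$$
f_\rho(z)=z\log z+1+\rho^{-1}(1-\rho z)\log(1-\rho z),\qquad 0\le z\le1/\rho .
$$

This caps the density of the plan at $1/\rho$ and turns the exponential in the dual into a SoftPlus, which makes stochastic gradients stable for small $\varepsilon$. Their transport solver uses neural potentials, whereas their convergence theorem concerns convex parametric models. It therefore remains unclear how much computation (1) requires.

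Even integrating $c$ against a known plan takes $\delta^{-2}$ evaluations to reach accuracy $\delta$. We prove that this Monte Carlo rate is attainable for (1), up to logarithms. Our starting point is that a SoftPlus is the expected positive part of a noisy score. This suggests that the density cap can be imposed by *sampling*, with about $1/\rho$ noisy offers for each point. The optimization over functions then becomes a sparse matching problem.

**Related works.** Stochastic solvers for (1) represent the potentials by kernel expansions (Genevay et al., 2016), neural networks (Seguy et al., 2018), or growing mixtures (Mensch & Peyré, 2020). In their basic form, the first and third take time quadratic in the number of samples, and the second is nonconvex. Wei et al. (2026) and Iashchinskaia & Gladin (2026) obtain the rate $T^{-1/2}$ in $T$ steps for LogSumExp objectives. They assume a given convex parametric model and finitely many normalizers.

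For general bounded costs, the best guarantees we know come from solving (1) between empirical measures on $n$ points. González-Sanz et al. (2026) give an $n^{-1/2}$ bias bound governed by the variance of the optimal density; see also Stromme (2024). If that density is at most $K$, this leads to $O(K^2\delta^{-4})$ cost evaluations. Rigollet & Stromme (2025) prove an $n^{-1}$ bias bound with constants exponential in $1/\varepsilon$. Averaging over mini-batches (Fatras et al., 2020) then gives $e^{O(1/\varepsilon)}\delta^{-3}$ evaluations.

Low-rank methods are faster for special costs (Altschuler et al., 2019). Sinkhorn's algorithm on a subsampled kernel (Li et al., 2023) has error bounds that decay polynomially in the number of entries kept per row. Beretta & Rubinstein (2024) approximate discrete OT in subquadratic time at fixed accuracy.

Several of our ingredients have a history. Separable Gumbel shocks produce entropic regularization in matching markets (Choo & Siow, 2006), and Mena et al. (2018) perturb assignment problems with Gumbel noise. For the one-sided problem of selecting one candidate from a tilted law, see Flamich & Wells (2024) and, with exponential noise, Liu et al. (2026).

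Our proof uses the cavity recursion for random assignment (Mézard & Parisi, 1985; Aldous, 2001) and the inequalities of Shapley (1962). The correction $1-\gamma$ below also appears in the high-dimensional expansion of Houdayer et al. (1998). Averaging over a small perturbation to remove correlations is a familiar device; see Montanari (2008). Our contribution to this analysis is a finite-$n$ comparison with a convex transport problem, valid for arbitrary costs and with no assumption of correlation decay.

**Contributions.**

1. We reduce (1) to one sparse matching problem and prove error bounds for the value, the plan and the dual potentials (Theorem 2.2 and Proposition 2.6).
2. We lower the number of cost evaluations from $O(K^2\delta^{-4})$ to $\tilde O(K^2\delta^{-2})$, with almost the same running time. The number of evaluations per output pair is polylogarithmic in $1/\delta$ (Corollary 3.1).
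3. We show that this bound is optimal up to logarithms among methods that couple two batches. For arbitrary estimators of the value, neither exponent can be lowered (Section 3.2).

**Notation.** The underlying spaces are standard Borel. The density of a plan is always taken with respect to $\mu\otimes\nu$, and $J_0(\pi)=\int c\,d\pi$. The letters $Z,\xi,\zeta$ denote standard exponential variables, independent of each other and of everything else. We write $(X,Y)\sim\mu\otimes\nu$, $\gamma$ for Euler's constant, and $C$ for absolute constants. The notation $\tilde O$ hides logarithmic factors.

## 2. Sparse Matching Approximation of Entropic OT

Fix an integer $n\ge3$ and a number $m$ with $8\log^2n\le m\le n$. Put

$$
\omega:=1+\varepsilon\log n,\qquad \ell_m:=\log m+2\gamma-1,\qquad \Delta:=(1+\varepsilon\log^2n)\sqrt{m/n}.
$$

**Definition 2.1 (Sparse matching estimator).**

1. Draw $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ independently.
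2. Draw a $\mathrm{Poisson}(nm)$ number of independent uniform edges $e=(i,j)\in\{1,\dots,n\}^2$, allowing repetitions. Give them weights $w_e=\omega-c(X_i,Y_j)+\varepsilon Z_e$ with independent noises $Z_e$.
3. Find a maximum-weight matching $M$, not necessarily perfect, and extend it to a permutation $\sigma$ by any measurable rule.

The value estimate is

$$
\widehat W:=\omega+\varepsilon\ell_m-\frac1n\sum_{e\in M}w_e .
$$

The plan $\hat\pi$ is the law of $(X_I,Y_{\sigma(I)})$, where $I$ is an independent uniform index.

The method makes at most $nm$ cost evaluations on average. Since $\sigma$ is a permutation, $\hat\pi\in\Pi(\mu,\nu)$ exactly. For a density $p$, define the overflow

$$
\tau_m(p):=\mathbb E\big(\xi\zeta\,p(X,Y)-m\big)_+ .
$$

**Theorem 2.2.** *Let $\varepsilon\ge0$. Let $\pi\in\Pi(\mu,\nu)$ have density $p$ and finite KL divergence from $\mu\otimes\nu$. Then*

(i) $W_\varepsilon\le J_\varepsilon(\hat\pi)\le\mathbb E\widehat W+C\Delta$;

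(ii) $\mathbb E\widehat W\le J_\varepsilon(\pi)+\omega\,\tau_m(p)+C\Delta$;

(iii) $\operatorname{Var}\widehat W\le C\omega^2/n$.

*Moreover, $\tau_m(p)\le4e^{-\sqrt{2m/K}}$ whenever $p\le K$.*

There is no term of order $1/m$, which is the usual bias of a LogSumExp computed from $m$ samples. This is why a polylogarithmic degree suffices for fixed $K$. All results of this section are proved in Appendix A.

### 2.1. Links to SoftPlus and Safe KL

Consider the expected surplus of $m$ offers over a price $s$:

$$
\Phi(x,y,s):=m\,\mathbb E\big(\omega-c(x,y)+\varepsilon Z-s\big)_+ .
$$

If $Z$ were logistic, then $\Phi$ would be, up to a shift of $s$, the rescaled SoftPlus of Gladin et al. (2026) with $\rho=1/m$. Exponential noise keeps the cap at $m$ and leaves the entropy unchanged below it, as in the KL-regularized CVaR of Levy et al. (2020). We need the following form of this fact.

**Lemma 2.3.** *For all $s,Q\ge0$,*

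$$
\Phi(x,y,s)\ge Q\Big(\omega-c(x,y)+\varepsilon+\varepsilon\log\frac mQ-s\Big)-\omega(Q-m)_+ .
$$

Here is the intuition for the constant $\ell_m$. A vertex receives a Poisson process of offers, and the intensity above its best offer is a standard exponential variable. It therefore acts like a row of a capped transport problem whose mass is a random number $\xi$ instead of $1$.

For the KL divergence these random masses are harmless. If $p$ has unit marginals, then $\xi\zeta p$ has marginals $\xi$ and $\zeta$. Since $\mathbb E\,\xi\log\xi=1-\gamma$, for every $z\ge0$ we have

$$
\mathbb E\big[\xi\zeta z\log(\xi\zeta z)\big]=z\log z+2(1-\gamma)z . \tag{2}
$$

Apart from overflow, sparsification thus shifts the objective by a constant that does not depend on $c$, $\mu$ or $\nu$.

### 2.2. Two Bounds on the Random Matching

The next two propositions make this precise. The first says that the matching does as well as any plan.

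**Proposition 2.4.** *For $\pi$ as in Theorem 2.2,*

$$
\frac1n\,\mathbb E\sum_{e\in M}w_e\ \ge\ \omega+\varepsilon\ell_m-J_\varepsilon(\pi)-\omega\tau_m(p)-C\omega\sqrt{m/n}.
$$

The second says that a matching can concentrate on favorable pairs only by giving up a corresponding amount of noise. It involves neither $c$ nor $\varepsilon$.

**Proposition 2.5.** *Let $p\le n$ be the density of a plan in $\Pi(\mu,\nu)$. In the graph of Definition 2.1,*

$$
\frac1n\,\mathbb E\max_{M'}\sum_{e=(i,j)\in M'}\big(Z_e+\log p(X_i,Y_j)\big)\ \le\ \ell_m+C\log^2n\,\sqrt{m/n},
$$

*where $M'$ ranges over all matchings.*

### 2.3. Dual Potentials

The graph also defines potentials at points outside the sample. For $K\ge1$, let $W_\varepsilon^K$ be the infimum in (1) over plans with density at most $K$. By weak duality, $W_\varepsilon^K$ is an upper bound on

$$
\mathcal D_K(\varphi,\psi):=\mathbb E\Big[\varphi(X)+\psi(Y)-\sup_{0\le z\le K}\big\{z\big(\varphi(X)+\psi(Y)-c(X,Y)\big)-\varepsilon z\log z\big\}\Big].
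$$

For a weighted graph $H$, let $A(H)$ be the maximum weight of a matching. The *gain* of a vertex $v$ is

$$
d_v(H):=A(H)-A(H-v)\ge0 .
$$

Draw $t$ uniformly from $[1,1+\sqrt{m/n}]$. Build a graph $G$ with $\mathrm{Poisson}(n)$ left points and $\mathrm{Poisson}(tn)$ right points. Give each pair $\mathrm{Poisson}(m/n)$ edges, weighted as in Definition 2.1.

Given $G$ and a point $x$, attach $x$ to $G$ by fresh edges in the same way. Give an edge $e$ ending at $k$ the score $w_e-d_k(G)$. Let $\bar u(x)$ be the expected positive part of the *second* largest score, taken as zero if there are fewer than two edges. Define $\bar v(y)$ symmetrically. An unbiased estimate of either value takes $O(m)$ cost evaluations on average.

**Proposition 2.6.** *Let $\varepsilon>0$ and $m=8K\log^2n$. The potentials*

$$
\varphi:=\omega(1-4n^{-4})+\varepsilon\ell_m-\bar u,\qquad \psi:=-\bar v
$$

*satisfy $\mathbb E\,\mathcal D_K(\varphi,\psi)\ge W_\varepsilon-C\Delta$.*

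## 3. Applications

### 3.1. The Complexity of Continuous OT

**Corollary 3.1.** *Let $\varepsilon\in[0,1]$, $K\ge1$ and $\delta\in(0,1/2]$. Take*

$$
n=\lceil C_0K\delta^{-2}\log^6(K/\delta)\rceil,\qquad m=8K\log^2n,
$$

*where $C_0$ is a large absolute constant. The method makes $O(K^2\delta^{-2}\log^8(K/\delta))$ cost evaluations on average. It satisfies $J_\varepsilon(\hat\pi)\le W_\varepsilon^K+\delta$ and, with probability at least $0.9$,*

$$
W_\varepsilon-\delta\le\widehat W\le W_\varepsilon^K+\delta .
$$

*In particular:*

(i) *If $\varepsilon>0$ and the optimal plan $\pi_\varepsilon$ has density at most $K$, then $|\widehat W-W_\varepsilon|\le\delta$ with probability at least $0.9$, and $D_{KL}(\hat\pi,\pi_\varepsilon)\le\delta/\varepsilon$.*

(ii) *With no assumption on the optimal plan, $W_\varepsilon^K$ may be replaced in these bounds by the Safe KL value $\inf_\pi\{\int c\,d\pi+\varepsilon D_\rho(\pi,\mu\otimes\nu)\}$, where $\rho=1/K$ and $\pi$ ranges over plans with density at most $1/\rho$.*

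For $\varepsilon>0$, the optimal density is $p_\varepsilon=e^{(\varphi+\psi-c)/\varepsilon}$, where each potential is the soft $c$-transform of the other (Nutz, 2022). Thus $\log p_\varepsilon(x,\cdot)$ has oscillation at most $2/\varepsilon$, and (i) always applies with $K=e^{2/\varepsilon}$. For fixed $\varepsilon>0$, the rate $\tilde O(\delta^{-2})$ therefore holds on every instance.

Often $K$ is much smaller. Suppose $c(x,\cdot)$ is $L$-Lipschitz, and every ball of radius $\varepsilon/L$ centered in the support of $\nu$ has mass at least $v$. Then $\log p_\varepsilon(x,\cdot)$ is $2L/\varepsilon$-Lipschitz, so $p_\varepsilon\le e^2/v$ (cf. Stromme, 2024).

*Remark 3.2 (Unbounded densities).* For $q>1$, the inequality $(Q-m)_+\le Q^qm^{1-q}$ gives $\tau_m(p)\le\Gamma(q+1)^2\|p\|_q^q\,m^{1-q}$. For fixed $q$, Theorem 2.2 then gives accuracy $\delta$ with

$$
\tilde O\big((\|p_\varepsilon\|_q^q/\delta)^{2/(q-1)}\,\delta^{-2}\big)
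$$

evaluations. This recovers the exponent $4$ at $q=2$ and improves on it for every $q>2$.

*Remark 3.3 (Running time).* Computing $M$ from weights rounded to multiples of $1/n$ changes $\widehat W$ by at most $2/n$. The proof of Theorem 2.2(i) applies to any matching, so all guarantees persist. Minimum-cost flow with $N$ edges and polynomially bounded integer data can be solved in time $N^{1+o(1)}$ with high probability (Chen et al., 2022). The method of Corollary 3.1 therefore runs in time $(K/\delta)^{2+o(1)}$. It never exponentiates a cost, so small $\varepsilon$ causes no floating-point overflow.

### 3.2. Lower Bounds

A *batch coupling method* draws a fixed number $n$ of points from each marginal, accesses them only through adaptive cost evaluations, and returns a possibly random permutation. Its plan is the law of a uniformly chosen matched pair. By Birkhoff's theorem, this covers methods that return a doubly stochastic matrix, such as mini-batch Sinkhorn.

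Let $\mathcal I_K$ be the class of instances in which $\nu$ is uniform on $K$ points. On this class every plan has density at most $K$, so $W^K_\varepsilon=W_\varepsilon$.

**Theorem 3.4.** *Let $K$ be a positive integer and $0<\delta\le1/30$.*

(i) *Suppose $K\ge4$ and $\varepsilon\log(eK/\delta)\le1/2$. A batch coupling method whose plan is $\delta$-optimal for (1) on all of $\mathcal I_K$ makes at least $K^2/(1024\,\delta^2)$ evaluations in expectation on some instance.*

(ii) *Suppose $\varepsilon\log K\le1/2$. Any algorithm that estimates $W_\varepsilon$ within $\delta$, with probability at least $2/3$ on all of $\mathcal I_K$, makes $\Omega(K/\delta^2)$ evaluations in the worst case.*

For arbitrary algorithms, the exponent of $K$ follows from a theorem of Azarmehr et al. (2025). For every $\alpha>0$ there is $\delta_\alpha>0$ such that estimating $W_0$ within $\delta_\alpha$, for uniform measures on $K$ points and costs in $[0,1]$, requires $\Omega(K^{2-\alpha})$ evaluations. On these instances $0\le W_\varepsilon-W_0\le\varepsilon\log K$, so their bound extends to small positive $\varepsilon$.

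Together with (ii), this shows that a bound $\tilde O(K^a\delta^{-b})$ valid uniformly in $\varepsilon$ must have $a\ge2$ and $b\ge2$. Corollary 3.1 attains both values.

## 4. Conclusion

One sparse noisy matching solves continuous entropic OT with a general cost at the Monte Carlo rate. The density cap behind Safe KL determines the degree of the graph, and the leading effect of sparsification is an explicit constant.

Some limitations remain. The cost must be bounded. The parameter $K$ can be exponential in the dimension, although Section 3.2 shows that dependence on it is unavoidable for general costs. When the cap is active, we compete with the Safe KL value but do not compute it. For algorithms that only estimate the value, the two exponents are optimal separately, and we have not proved that the product $K^2\delta^{-2}$ is necessary. We have not optimized the logarithmic factors or tested the method numerically.

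## Appendix A. Proofs for Section 2

**Proof of Lemma 2.3.** The case $Q=0$ is trivial. For $0<Q\le m$, restrict the expectation defining $\Phi$ to the event $\{Z>\log(m/Q)\}$ and drop the positive part. This event has probability $Q/m$, and on it $Z$ has mean $1+\log(m/Q)$. This gives the claim.

For $Q>m$, the right-hand side has derivative $-c+\varepsilon\log(m/Q)-s\le0$ in $Q$. The claim then follows from the case $Q=m$. ∎

### A.1. The Poisson Graph

We treat both propositions in one model. Left and right vertices have independent labels drawn from $\mu$ and $\nu$. Each pair with labels $(x,y)$ independently carries $\mathrm{Poisson}(m/n)$ edges, with weights $h(x,y)+\lambda Z_e$. Here $\lambda>0$ and $-\infty\le h\le\bar h$ for some $\bar h\ge0$. The maximum-weight matching is almost surely unique. Set

$$
\Phi(x,y,s):=m\,\mathbb E\big(h(x,y)+\lambda Z-s\big)_+,\qquad
\Lambda(x,y,s):=m\,\mathbb P\big(h(x,y)+\lambda Z>s\big).
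$$

Both functions are nonincreasing in $s$. The function $\Phi$ is $m$-Lipschitz. The function $\Lambda$ is $(m/\lambda)$-Lipschitz and bounded by $m$. Put

$$
\theta:=\sqrt{m/n}\le1,\qquad B:=\bar h+4\lambda\log n .
$$

Let $F(k,l)$ be the expectation of $A$ with $k$ left and $l$ right vertices. The graph of Definition 2.1 has $k=l=n$.

For $t\in[1,1+\theta]$, let $G$ have independent $\mathrm{Poisson}(n)$ and $\mathrm{Poisson}(tn)$ numbers of left and right vertices. Write $M(G)$ for its optimal matching and $f(t):=\mathbb EA(G)$.

Add a new left vertex $i$ with label $X$, a new right vertex $j$ with label $Y$, and another new right vertex $j'$. All of them receive fresh edges, including edges between the new vertices. Expressions such as $G+i+j$ denote induced subgraphs. Define

$$
a:=d_i(G+i),\qquad b:=d_j(G+j),\qquad D:=A(G+i+j)-A(G).
$$

We use the Mecke formula (Last & Penrose, 2017, Chapter 4). For a nonnegative or integrable functional $\Psi$, it gives

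$$
\mathbb E\sum_{v\text{ left}}\Psi(v,G)=n\,\mathbb E\Psi(i,G+i),\qquad
\mathbb E\sum_{v\text{ right}}\Psi(v,G)=tn\,\mathbb E\Psi(j,G+j). \tag{3}
$$

Write $i_e,j_e$ for the endpoints of an edge $e$. Applying the formula to both endpoints and then to the edges between them gives

$$
\mathbb E\sum_{e\in G}\Psi(i_e,j_e,w_e,G-e)=tnm\,\mathbb E\Psi\big(i,j,h(X,Y)+\lambda Z,\,G+i+j\big). \tag{4}
$$

**Lemma A.1 (Shapley, 1962).** *In a weighted bipartite graph, adding a vertex weakly increases the gains on the opposite side and weakly decreases the gains on its own side. In particular, $D\ge a+b$.*

*Proof.* Let $H$ be any weighted bipartite graph. Take optimal matchings $M_1$ of $H+i$ and $M_2$ of $H+j$. The alternating path in $M_1\triangle M_2$ starting at $i$ enters right vertices through $M_1$, so it misses $j$. Exchanging edges along it produces matchings of $H$ and $H+i+j$. Hence

$$
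A(H+i)+A(H+j)\le A(H)+A(H+i+j).
$$

Next take optimal matchings $M_1$ of $H+j+j'$ and $M_2$ of $H$. The path starting at $j$ enters right vertices through $M_2$, so it misses $j'$. Exchanging along it gives

$$
A(H+j+j')+A(H)\le A(H+j)+A(H+j').\qquad∎
$$

By this lemma, the two interaction terms

$$
\eta(t):=\mathbb E[D-a-b],\qquad \chi(t):=\mathbb E\big[d_{j'}(G+j')-d_{j'}(G+j+j')\big]
$$

are expectations of nonnegative variables. They are small on average over $t$.

**Lemma A.2.** *We have*

$$
\frac1\theta\int_1^{1+\theta}m\,\eta(t)\,dt\le B\theta,\qquad
\frac1\theta\int_1^{1+\theta}m\,\chi(t)\,dt\le B\theta .
$$

*Moreover, $|f(t)-F(n,n)|\le4B\theta n$ for all $t\in[1,1+\theta]$.*

*Proof.* If a vertex $v$ has expected degree $\bar d$, its largest noise exceeds $z$ with probability at most $\bar de^{-z}$. That noise is thus stochastically dominated by $\log(1+\bar d)+Z$. A gain is at most the positive part of the largest incident weight, so

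$$
(\mathbb E\,d_v^2)^{1/2}\le\bar h+\lambda\big(2+\log(1+\bar d)\big). \tag{5}
$$

The right-hand side is at most $B$ when $\bar d\le2m$. In particular, $\mathbb Ea$ and $\mathbb Eb$ lie in $[0,B]$.

For $N\sim\mathrm{Poisson}(tn)$ and $g$ of polynomial growth,

$$
\frac d{dt}\mathbb Eg(N)=n\,\mathbb E[g(N+1)-g(N)].
$$

Apply this to the conditional means of $a$ and $b$ given the number of right vertices. Since $d_i(G+i+j)=D-b$, we get

$$
\frac d{dt}\mathbb Ea=n\eta(t),\qquad\frac d{dt}\mathbb Eb=-n\chi(t).
$$

The integrals of $\eta$ and $\chi$ are therefore at most $B/n$. As $m/n=\theta^2$, the first two claims follow.

For the last claim, pass from $(n,n)$ to $(k,n)$ and then to $(k,l)$, one vertex at a time. By (5),

$$
|F(k,l)-F(n,n)|\le B|k-n|+\big(\bar h+\lambda(2+\log(1+mk/n))\big)|l-n| .
$$

Average over the independent Poisson variables $k$ and $l$, using Jensen's inequality for the logarithm. The result is at most $B(\sqrt n+\theta n+\sqrt{2n})\le4B\theta n$. ∎

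### A.2. Scores and Ranks

For a left vertex $v$ of a graph $H$, call $w_e-d_k(H-v)$ the *score* at $v$ of an edge $e=(v,k)$. Splitting according to the partner of $v$ gives

$$
d_v(H)=\max\Big\{0,\ \max_{e=(v,k)}\big(w_e-d_k(H-v)\big)\Big\}.
$$

Thus $v$ is matched exactly when its best score is positive, and it then uses the best edge $e$. In that case $d_v(H-e)$ is the positive part of the second best score. Define

$$
R_v(s):=\frac1n\sum_{k\text{ right}}\Lambda\big(x_v,y_k,s+d_k(H-v)\big),\qquad r_v(H):=R_v\big(d_v(H)\big),
$$

where $x_v,y_k$ are the labels. We call $r_v(H)$ the *rank* of $v$. The function $R_v$ depends only on $x_v$ and $H-v$, so it is unchanged when an edge at $v$ is deleted. Let

$$
u(z):=\inf\{s\ge0:R_v(s)\le z\}.
$$

The definitions for right vertices are symmetric.

**Lemma A.3.** *Condition on $H-v$ and the label of $v$, and draw the edges of $v$ as in the model. Let $\xi_1<\xi_2$ be the first two points of a unit-rate Poisson process on $(0,\infty)$. The positive parts of the two best scores have the law of $(u(\xi_1),u(\xi_2))$. In this representation:*

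- *the rank is $r_v(H)=\min\{\xi_1,R_v(0)\}$;*
- *the vertex $v$ is matched exactly when $\xi_1<R_v(0)$;*
- *if $v$ is matched through $e$, then $r_v(H-e)=\min\{\xi_2,R_v(0)\}$.*

*Proof.* The scores form a Poisson process with $R_v(s)$ expected points above $s$. The function $R_v$ is continuous and decreases to zero. For $z>0$ and $s\ge0$, we therefore have $u(z)>s$ if and only if $z<R_v(s)$. So $u$ maps the unit-rate process on $(0,R_v(0))$ to the process of positive scores, and it maps later points to zero. Finally, $R_v(u(z))=\min\{z,R_v(0)\}$. ∎

### A.3. Proofs of the Main Statements

**Proof of Proposition 2.4.** Both sides are continuous as $\varepsilon\downarrow0$, so assume $\varepsilon>0$. Take $h=\omega-c$, $\bar h=\omega$ and $\lambda=\varepsilon$. Then $B\le5\omega$. We suppress the arguments $X,Y$ of $\Phi$ and $\Lambda$.

*Step 1: the graph gives a dual solution.* Given $G,X,Y$, the gains $a$ and $b$ are independent. By Lemma A.3, they have the joint law of $u(X,\xi)$ and $v(Y,\zeta)$, where $u,v\ge0$ are functions determined by $G$. Since $\xi_2$ has density $ze^{-z}$, the expected positive parts of the second best scores are

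$$
\bar u(x)=\mathbb E_\xi[\xi\,u(x,\xi)],\qquad\bar v(y)=\mathbb E_\zeta[\zeta\,v(y,\zeta)].
$$

Apply Lemma 2.3 with $s=u(X,\xi)+v(Y,\zeta)$ and $Q=\xi\zeta z$. Average over $\xi,\zeta$ and use (2). For every $z\ge0$, this gives

$$
\begin{aligned}
\mathbb E[\Phi(a+b)\mid G,X,Y]\ge{}&z\big(\omega+\varepsilon\ell_m-c(X,Y)-\bar u(X)-\bar v(Y)\big)\\
&-\varepsilon z\log z-\omega\,\mathbb E(\xi\zeta z-m)_+ .
\end{aligned} \tag{6}
$$

Put $z=p(X,Y)$ and take expectations. Since $p$ has unit marginals,

$$
S(t):=\mathbb E\big[\bar u(X)+\bar v(Y)+\Phi(a+b)\big]\ \ge\ \omega+\varepsilon\ell_m-J_\varepsilon(\pi)-\omega\tau_m(p). \tag{7}
$$

*Step 2: its value nearly equals the weight of the matching.* An edge $e$ belongs to $M(G)$ exactly when

$$
w_e>A(G-e)-A(G-i_e-j_e).
$$

On the right-hand side of (4), this threshold becomes $D$. Hence

$$
f(t)=tn\,\mathbb E\big[D\Lambda(D)+\Phi(D)\big].
$$

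An unmatched vertex has no positive score. Using (3) and then (4), we therefore get

$$
n\,\mathbb E\bar u(X)=\mathbb E\sum_{e\in M(G)}d_{i_e}(G-e)=tn\,\mathbb E[\Lambda(D)(D-b)],
$$

$$
tn\,\mathbb E\bar v(Y)=\mathbb E\sum_{e\in M(G)}d_{j_e}(G-e)=tn\,\mathbb E[\Lambda(D)(D-a)].
$$

By Lemma A.1 and the Lipschitz bound, $\Phi(a+b)\le\Phi(D)+m(D-a-b)$. All three terms of $S(t)$ are nonnegative and $t\ge1$. Using also $\Lambda\le m$ and $t\le2$, we obtain

$$
S(t)\le t\,\mathbb E\big[\Lambda(D)(2D-a-b)+\Phi(a+b)\big]\le\frac{f(t)}n+4m\,\eta(t).
$$

Lemma A.2 now gives

$$
\frac1\theta\int_1^{1+\theta}S(t)\,dt\le\frac{F(n,n)}n+8B\theta . \tag{8}
$$

Combining (7) and (8) proves the claim. ∎

**Proof of Proposition 2.5.** Take $h=\log p$, $\bar h=\log n$ and $\lambda=1$, so that $B=5\log n$. We must bound $F(n,n)/n$.

Put $\beta:=\frac12\log m$. For an edge $e$ of $G$, write $r_e:=r_{i_e}(G-e)$ and $r'_e:=r_{j_e}(G-e)$. By Lemma A.3, both are almost surely positive when $e\in M(G)$. For such an edge,

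$$
w_e=(\beta-\log r_e)+(\beta-\log r'_e)+\Big(w_e+\log\frac{r_er'_e}m\Big).
$$

Consequently, with $\log0=-\infty$,

$$
A(G)\le\sum_{e\in M(G)}(\beta-\log r_e)+\sum_{e\in M(G)}(\beta-\log r'_e)+\sum_{e\in G}\Big(w_e+\log\frac{r_er'_e}m\Big)_+ . \tag{9}
$$

*Step 1: the vertex terms.* Consider a vertex $v$ with $R_v(0)=r$. By Lemma A.3, its conditional expected contribution to the first two sums is

$$
\int_0^r(\beta-\log z)ze^{-z}dz+re^{-r}(\beta-\log r)=\int_0^r(\beta-1-\log z)e^{-z}dz .
$$

The equality follows by differentiating in $r$.

The last integrand changes sign at $z_0=\sqrt m/e\ge\log n$. Its integral over $(0,\infty)$ is $\beta-1+\gamma$. The contribution is therefore at most

$$
\beta-1+\gamma+\int_{z_0}^\infty\log(z/z_0)\,e^{-z}dz\le\beta-1+\gamma+\frac{e^{-z_0}}{z_0}\le\beta-1+\gamma+\frac1n .
$$

This bound is positive and $1+t\le2t$. By (3), the first two sums in (9) have total expectation at most $tn(\ell_m-1+2/n)$.

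*Step 2: the edge term.* Write

$$
r:=r_i(G+i+j),\qquad r':=r_j(G+i+j),\qquad r_0:=r_i(G+i).
$$

We have $\mathbb E(Z+s)_+\le e^s$ for every $s$. By (4), the last sum in (9) thus has expectation at most $tn\,\mathbb E[p(X,Y)\,rr']$.

We compare $r$ with $r_0$. With sums over the right vertices $k$ of $G$,

$$
r_0=\frac1n\sum_k\Lambda\big(X,y_k,a+d_k(G)\big),\qquad
r\le\frac mn+\frac1n\sum_k\Lambda\big(X,y_k,D-b+d_k(G+j)\big).
$$

The term $m/n$ accounts for the vertex $j$. Lemma A.1 gives $D-b\ge a$ and $d_k(G+j)\le d_k(G)$. Since $\Lambda$ is nonincreasing and $m$-Lipschitz,

$$
r\le r_0+V,\qquad V:=\frac mn\Big(1+\sum_k\big(d_k(G)-d_k(G+j)\big)\Big).
$$

With $T:=2\log n$, it follows that

$$
rr'\le r_0r'+TV+r(r'-T)_+ .
$$

We bound the three terms after multiplying by $p=p(X,Y)$.

- Given $G+i$ and $Y$, Lemma A.3 shows that $r'$ has mean at most $1$. Given $G,X,Y$, the same holds for $r_0$. Hence $\mathbb E[p\,r_0r']\le\mathbb Ep=1$.
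- The variable $V$ is a function of $G+j$, which is independent of $X$, and $\int p(x,Y)\,d\mu(x)=1$. By (3), $\mathbb E[pV]=\mathbb EV=m/n+tm\,\chi(t)$.
- Given $X,Y$, each of $r,r'$ is stochastically dominated by $\xi$. By the conditional Cauchy–Schwarz inequality, $\mathbb E[p\,r(r'-T)_+]\le\sqrt2\cdot\sqrt{2e^{-T}}=2/n$.

*Step 3: conclusion.* Altogether,

$$
\frac{f(t)}n\le t\Big(\ell_m+\frac4n+2\log n\,\big(\theta^2+2m\,\chi(t)\big)\Big).
$$

Average over $t\in[1,1+\theta]$ and apply Lemma A.2. Since $B=5\log n$ and $\ell_m\le C\log n$, we obtain $F(n,n)/n\le\ell_m+C\theta\log^2n$. ∎

**Proof of Theorem 2.2.** (i) For every measurable set $U$,

$$
\hat\pi(U)\le\frac1n\sum_{i,j}\mathbb P\big((X_i,Y_j)\in U\big)=n\,(\mu\otimes\nu)(U).
$$

So $\hat\pi$ has a deterministic density $\hat p\le n$, and $c+\varepsilon\log\hat p\le\omega$. Use this bound on the $n-|M|$ pairs added in step 3 of Definition 2.1. Writing $c_e,\hat p_e$ for the values at the endpoints of $e$, we get

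$$
\begin{aligned}
J_\varepsilon(\hat\pi)&\le\frac1n\,\mathbb E\Big[\sum_{e\in M}(c_e+\varepsilon\log\hat p_e)+\omega(n-|M|)\Big]\\
&=\mathbb E\widehat W+\varepsilon\Big(\frac1n\,\mathbb E\sum_{e\in M}(Z_e+\log\hat p_e)-\ell_m\Big).
\end{aligned}
$$

Proposition 2.5 with $p=\hat p$ bounds the last term by $C\Delta$. Also $W_\varepsilon\le J_\varepsilon(\hat\pi)$, because $\hat\pi\in\Pi(\mu,\nu)$.

(ii) This follows from Proposition 2.4 and the definition of $\widehat W$.

(iii) The graph $H$ of Definition 2.1 is a function of $2n$ independent blocks. Each left block consists of $X_i$ together with the edges and noises at $i$. Each right block is a label $Y_j$. The variable $A(H-v)$ does not depend on the block of $v$. The Efron–Stein inequality and (5) give

$$
\operatorname{Var}A(H)\le\sum_v\mathbb E\,d_v(H)^2\le2n(5\omega)^2 .
$$

Dividing by $n^2$ proves (iii).

For the last claim, let $z\le K$ and $r=m/K$. Since $s/2+r/s\ge\sqrt{2r}$ for $s>0$,

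$$
\mathbb E(\xi\zeta z-m)_+\le z\,\mathbb E(\xi\zeta-r)_+=z\int_0^\infty se^{-s-r/s}ds\le4z\,e^{-\sqrt{2r}} . \tag{10}
$$

Put $z=p(X,Y)$ and take expectations. ∎

**Proof of Proposition 2.6.** For $m=8K\log^2n$ and $z\le K$, the bound (10) equals $4zn^{-4}$. Taking the supremum over $z\in[0,K]$ in (6) shows that the supremum in $\mathcal D_K(\varphi,\psi)$ is at most $\mathbb E[\Phi(a+b)\mid G,X,Y]$. By (8),

$$
\mathbb E\,\mathcal D_K(\varphi,\psi)\ge\omega(1-4n^{-4})+\varepsilon\ell_m-\frac1\theta\int_1^{1+\theta}S(t)\,dt\ge\mathbb E\widehat W-C\Delta .
$$

Theorem 2.2(i) completes the proof. ∎

## Appendix B. Proofs for Section 3

**Proof of Corollary 3.1.** For $p\le K$ we have $\tau_m(p)\le4n^{-4}$. Also $\Delta\le C\log^3n\sqrt{K/n}$. For large $C_0$, we therefore have $m\le n$, and the error terms in Theorem 2.2(i) and (ii) sum to at most $\delta/2$. Take the infimum over plans with $p\le K$. Theorem 2.2(iii) and Chebyshev's inequality give the probability bound.

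For (i), we have $W_\varepsilon^K=W_\varepsilon$. The formula for $p_\varepsilon$ gives $J_\varepsilon(\hat\pi)-W_\varepsilon=\varepsilon D_{KL}(\hat\pi,\pi_\varepsilon)$.

For (ii), the inequality $(1-s)\log(1-s)\ge-s$ gives $f_\rho(z)\ge z\log z+1-z$. Thus $D_\rho\ge D_{KL}$, and the Safe KL value is at least $W_\varepsilon^{1/\rho}$. ∎

**Proof of Theorem 3.4(i).** Let $\mu=\nu$ be uniform on $\{1,\dots,K\}$ and $c(x,y)=\mathbf 1\{x\ne y\}$. Let $\alpha$ be the probability of $x\ne y$ under the plan of the method. The diagonal plan gives $W_\varepsilon\le\varepsilon\log K$. By Fano's inequality, the suboptimality of the method is at least

$$
\alpha\big(1-\varepsilon\log(eK/\alpha)\big).
$$

This exceeds $\delta$ if $\alpha>2\delta$. Hence $\alpha\le2\delta$.

*The batch is large.* Let $U$ be the difference between the counts of a fixed symbol in the two batches. Then $\alpha\ge K\,\mathbb E|U|/(2n)$. The variance $v$ of $U$ is at least $n/K$, and $\mathbb EU^4\le v+3v^2$. Hölder's inequality gives

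$$
\mathbb E|U|\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.
$$

Thus $2\delta\ge\frac14\min\{1,\sqrt{K/n}\}$, and so $n\ge K/(64\delta^2)$.

*Each point is expensive.* Reveal all the $Y_j$ to the method. An evaluation in row $i$ then tests whether $X_i$ equals a chosen symbol. Let $T_i$ be the number of evaluations in this row, and count the final match as one more test.

While fewer than $K/2$ tests have been made in the row, the next test is the first success with conditional probability at most $2/K$. The probability that $X_i$ is matched to an equal symbol is therefore at most

$$
\frac2K(\mathbb ET_i+1)+\mathbb P(T_i\ge K/2)\le\frac{4\,\mathbb ET_i+2}K .
$$

Sum over $i$ and use $1-\alpha\ge3/4$ and $K\ge4$. This gives

$$
\sum_i\mathbb ET_i\ge\frac{nK}{16}\ge\frac{K^2}{1024\,\delta^2}.\qquad∎
$$

**Proof of Theorem 3.4(ii).** Let $\mu$ be uniform on $N$ points and $\nu$ uniform on $K$ points. Draw the entries of the cost matrix independently, equal to $0$ with probability $q$ and to $1$ otherwise. The semi-dual formula reads

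$$
W_\varepsilon=\max_{\psi\in[0,1]^K}\Big\{\frac1K\sum_y\psi_y-\frac1N\sum_x\varepsilon\log\Big(\frac1K\sum_ye^{(\psi_y-c(x,y))/\varepsilon}\Big)\Big\},
$$

with the limiting expression for $\varepsilon=0$. The maximum is continuous in the empirical law of the rows, which tends to a product law as $N\to\infty$.

For the product law the objective is concave and symmetric in $\psi$, so a constant $\psi$ is optimal. Hence $W_\varepsilon$ converges in probability to

$$
w(q):=\mathbb E\,g\big(\mathrm{Bin}(K,q)\big),\qquad g(k):=-\varepsilon\log\frac{k+(K-k)e^{-1/\varepsilon}}K .
$$

The function $g$ is nonincreasing, with $g(0)=1$ and $g(1)\le\varepsilon\log K\le1/2$. For $q\le1/K$,

$$
-w'(q)\ge K(1-q)^{K-1}\big(g(0)-g(1)\big)\ge\frac K{2e}.
$$

Take $q_0=1/(2K)$ and $q_1=(1+30\delta)q_0$. Then $w(q_0)-w(q_1)\ge15\delta/(2e)>2\delta$. The laws of the algorithm's transcript under $q_0$ and $q_1$ must therefore be at total variation distance at least $1/3-o(1)$ as $N\to\infty$.

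Each new entry is an independent Bernoulli variable. Its contribution to the KL divergence between these laws is at most

$$
\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\frac{900\,\delta^2}K .
$$

If the algorithm always makes at most $T$ evaluations, the chain rule and Pinsker's inequality give $900\,T\delta^2/K\ge2/9$. Hence $T=\Omega(K/\delta^2)$. ∎
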